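# Supervised Exponential Family PCA: A Short Proof of the Convex Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised exponential family PCA fits one low dimensional representation to both features and labels by solving a nonconvex likelihood problem. Guo showed that a convex min-max problem bounds its value from above, and solves it exactly when the optimal residual has a spectral gap. In this paper, we prove that theorem directly, including its recovery formulas. The upper bound comes from completing a square. Exactness comes from writing a perturbed residual as a convex combination of two explicit matrices. The proof needs no minimax or strong duality theorem, no intermediate optimization problem, and no eigenvalue perturbation theory.

## 1 Introduction

Exponential family PCA [1] replaces the squared error of principal component analysis with a likelihood suited to the data, at the price of losing the closed-form solution. Guo and Schuurmans [8] found a convex formulation of this problem, and Guo [7] extended it to labeled data. The main theorem of [7] says that the convex problem always gives an upper bound. It also says that the bound is exact, and yields the optimal parameters, when two consecutive eigenvalues differ at the optimum.

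Existing arguments for results of this type pass through strong duality. The proof in [7] is a chain of seven lemmas. It exchanges a minimum and a maximum three times, each time by a minimax theorem, and quotes a spectral result of Overton and Womersley [10]. The closest other work is that of Grussler, Rantzer and Giselsson [6, Proposition 3] and Grussler and Giselsson [5, Proposition 3]. They prove a gap criterion for a general class of rank constrained problems, which contains Guo's problem once the bias is eliminated. Their argument computes a convex envelope, applies Fenchel's duality theorem, and analyzes the subdifferential of a truncated matrix norm. Similar criteria have recently been obtained for robust and fair PCA [12, 13], again through minimax duality.

In this paper, we substitute the claimed solution into the likelihood and check that it attains the upper bound. The key observation is that a spectral gap leaves room to enlarge the small singular values of a matrix without changing the large ones. By convexity, this gives a quadratic upper bound on the spectral term of the objective, which is all the check requires. Beyond elementary linear algebra and analysis, we quote only the fact that a log normalization function equals its biconjugate. The proof in [7] starts from the same fact.

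Several ingredients are classical. Lemma 1 is the usual splitting of a duality gap into Fenchel–Young terms. Lemma 2 is Fan's maximum principle [3] in the form of [10], and we include its proof. The final step is the usual derivation of a first-order optimality condition along a segment. For that step one could quote the differentiability of eigenvalue sums [10] or Danskin's theorem [2], but Lemma 3 replaces both with a short calculation. It adapts a known idea about distance functions, namely that they are differentiable in the interior of a segment joining a point to a nearest point of the set (see [4, 9] for this theory). Here the set consists of the matrices of rank at most $d$. Our contribution is the use of this idea to shorten the proof of Guo's theorem.

Section 2 fixes the notation, Section 3 states and proves the theorem, and Section 4 concludes.

## 2 Preliminaries

Let $X$ be a $t\times n$ feature matrix and $Y$ a $t\times k$ label indicator matrix. Fix $\beta>0$ and a dimension $1\le d<t$. We write $\langle B,C\rangle=\mathrm{tr}(B^\top C)$ and $\|B\|^2=\langle B,B\rangle$. The vector of $t$ ones is $\mathbf 1$, and $E=\mathbf 1\mathbf 1^\top$. Eigenvalues are listed in nonincreasing order.

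For row vectors $\theta$, the log normalization functions of the features and the labels are

$$
A_x(\theta)=\log\int \exp(\theta\mathbf x)\,P_0(\mathbf x)\,d\mathbf x,
\qquad
A_y(\theta)=\log\sum_{\ell=1}^k\exp(\theta_\ell). \tag{1}
$$

The measure $d\mathbf x$ may be continuous or discrete, and $A_x$ may take the value $+\infty$. We assume only that the model is well defined: the integral is positive, it is finite for some $\theta$, and each $\log P_0(X_{i:})$ is finite.

We treat features and labels together, splitting each $t\times(n+k)$ matrix into blocks as $\Theta=[\Theta^x,\Theta^y]$. Define

$$
A(\Theta)=\sum_i\Big(A_x(\Theta^x_{i:})-\log P_0(X_{i:})+A_y(\Theta^y_{i:})\Big). \tag{2}
$$

The summands involve separate variables, so the Fenchel conjugate $A^*(U)=\sup_\Theta\{\langle\Theta,U\rangle-A(\Theta)\}$ is

$$
A^*(U)=\sum_i\Big(A_x^*(U^x_{i:})+\log P_0(X_{i:})+A_y^*(U^y_{i:})\Big), \tag{3}
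$$

where $A_x^*$ and $A_y^*$ are the conjugates with respect to the natural parameter $\theta$. As a supremum of affine functions, $A^*$ is convex and lower semicontinuous.

The biconjugation theorem [11, Theorem 12.2] states that $f^{**}=f$ for every convex, lower semicontinuous $f:\mathbb R^m\to(-\infty,+\infty]$ that is finite somewhere. The function $A$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. Hence

$$
A(\Theta)=\sup_U\ \{\langle\Theta,U\rangle-A^*(U)\}. \tag{4}
$$

## 3 Supervised Exponential Family PCA

We first prove the theorem for a general exponential family, and then note how (4) simplifies for the models used in practice.

### 3.1 Convex Formulation and Its Exactness

The model has a $t\times d$ latent matrix $Z$, weight matrices $W$ and $\Omega$ of sizes $d\times n$ and $d\times k$, and a bias $\mathbf b\in\mathbb R^k$. Put

$$
T=[X,Y],\qquad V=[W,\Omega],\qquad \Theta=ZV+[0,\mathbf 1\mathbf b^\top].
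$$

The regularized likelihood problem is

$$
\max_{Z^\top Z=I}\ \max_{V,\mathbf b}\ L(Z,V,\mathbf b),
\qquad
L(Z,V,\mathbf b)=\langle\Theta,T\rangle-A(\Theta)-\frac\beta2\big(\|V\|^2+\|\mathbf b\|^2\big). \tag{5}
$$

Let $\mathcal M$ be the set of symmetric $t\times t$ matrices with $0\preceq M\preceq I$ and $\mathrm{tr}(M)=d$. Writing $R=T-U$ for the residual of $U=[U^x,U^y]$, the convex problem is

$$
\min_U\ \max_{M\in\mathcal M}\ G(U,M),
\qquad
G(U,M)=A^*(U)+\frac1{2\beta}\big(\langle R,MR\rangle+\langle R^y,ER^y\rangle\big). \tag{6}
$$

By (2) and (3), these are exactly problems (5) and (6) of [7].

**Theorem 1 (Guo [7])** *The optimal value of (6) is an upper bound on that of (5). Let $(U^*,M^*)$ be an optimal solution of (6), put $R^*=T-U^*$, and suppose that*

$$
\lambda_d(D)>\lambda_{d+1}(D), \tag{7}
$$

*where*

$$
D=R^*R^{*\top}=(X-U^{x*})(X-U^{x*})^\top+(Y-U^{y*})(Y-U^{y*})^\top .
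$$

*Then the two optimal values are equal. The maximizers of (5) are exactly the points obtained by taking orthonormal top $d$ eigenvectors of $M^*$ as the columns of $Z^*$ and setting*

$$
W^*=\frac1\beta Z^{*\top}(X-U^{x*}),\quad
\Omega^*=\frac1\beta Z^{*\top}(Y-U^{y*}),\quad
\mathbf b^*=\frac1\beta(Y-U^{y*})^\top\mathbf 1. \tag{8}
$$

Here optimality means that $U^*$ minimizes $F(U)=\max_{M\in\mathcal M}G(U,M)$ and that $M^*$ maximizes $G(U^*,\cdot)$. Such a pair always exists, with $F(U^*)$ finite. Indeed, $\mathcal M$ is compact, and $F$ is lower semicontinuous and, by (4), finite somewhere. Also $F(U)\to\infty$ as $\|U\|\to\infty$, because $A^*$ has an affine minorant and $(d/t)I\in\mathcal M$.

The proof uses three short lemmas. The first computes the difference between the two objectives.

**Lemma 1** *For all $U,V,\mathbf b$ and all $Z$ with $Z^\top Z=I$,*

$$
\begin{aligned}
G(U,ZZ^\top)-L(Z,V,\mathbf b)
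={}&\big[A(\Theta)+A^*(U)-\langle\Theta,U\rangle\big]\\
&+\frac1{2\beta}\|\beta V-Z^\top R\|^2+\frac1{2\beta}\|\beta\mathbf b-R^{y\top}\mathbf 1\|^2,
\end{aligned} \tag{9}
$$

*and the three terms on the right are nonnegative.*

*Proof:* If $A(\Theta)$ or $A^*(U)$ is infinite, both sides are $+\infty$. Otherwise, expand the two squares and use

$$
\langle V,Z^\top R\rangle+\langle\mathbf b,R^{y\top}\mathbf 1\rangle=\langle\Theta,R\rangle=\langle\Theta,T\rangle-\langle\Theta,U\rangle .
$$

The bracket is nonnegative by the definition of $A^*$. ∎

The other two lemmas concern the spectral term

$$
h(R)=\max_{M\in\mathcal M}\langle R,MR\rangle .
$$

Since $M\succeq0$, the function $h$ is a maximum of convex quadratics and is therefore convex. Since $M\preceq I$, it satisfies $h(R)\le\|R\|^2$.

**Lemma 2** *Let $q_1,\dots,q_t$ be orthonormal eigenvectors of $RR^\top$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_t$, and let $\Pi=\sum_{j\le d}q_jq_j^\top$. Then $\Pi$ attains the maximum defining $h(R)$, so $h(R)=\|\Pi R\|^2$. If $\lambda_d>\lambda_{d+1}$, it is the only maximizer.*

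*Proof:* Clearly $\Pi\in\mathcal M$. For any $M\in\mathcal M$, the numbers $m_j=q_j^\top Mq_j$ lie in $[0,1]$ and sum to $d$. With $\tau=(\lambda_d+\lambda_{d+1})/2$, we therefore have

$$
\langle R,(\Pi-M)R\rangle=\sum_{j\le d}(\lambda_j-\tau)(1-m_j)+\sum_{j>d}(\tau-\lambda_j)\,m_j\ \ge\ 0 .
$$

If $\lambda_d>\lambda_{d+1}$, equality forces $m_j=1$ for $j\le d$ and $m_j=0$ for $j>d$. As $I-M$ and $M$ are positive semidefinite, this gives $Mq_j=q_j$ and $Mq_j=0$ respectively. Thus $M=\Pi$. ∎

The next lemma is the main step.

**Lemma 3** *In the setting of Lemma 2, suppose $\lambda_d>\lambda_{d+1}$, and choose $0<\rho<1$ with $\lambda_{d+1}\le\rho^2\lambda_d$. Then for every matrix $\Delta$,*

$$
h(R+\Delta)\le h(R)+2\langle\Pi R,\Delta\rangle+\frac{\|\Delta\|^2}{1-\rho}. \tag{10}
$$

*Proof:* Let $S=\Pi R+\rho^{-1}(I-\Pi)R$. The $q_j$ are eigenvectors of $SS^\top$ with eigenvalues $\lambda_1,\dots,\lambda_d,\ \lambda_{d+1}/\rho^2,\dots,\lambda_t/\rho^2$. These are still in nonincreasing order, so Lemma 2 gives $h(S)=\|\Pi S\|^2=\|\Pi R\|^2=h(R)$. Now write

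$$
R+\Delta=\rho S+(1-\rho)\Big(\Pi R+\frac{\Delta}{1-\rho}\Big).
$$

By the convexity of $h$ and the bound $h\le\|\cdot\|^2$,

$$
h(R+\Delta)\le\rho\,\|\Pi R\|^2+(1-\rho)\Big\|\Pi R+\frac\Delta{1-\rho}\Big\|^2 .
$$

Expanding the square gives (10). ∎

*Proof of Theorem 1:* If $Z^\top Z=I$, then $ZZ^\top\in\mathcal M$. So Lemma 1 gives, for all $U,V,\mathbf b$,

$$
L(Z,V,\mathbf b)\le G(U,ZZ^\top)\le F(U). \tag{11}
$$

This is the upper bound.

Now assume (7), and take $\Pi$ and $\rho$ as in Lemmas 2 and 3 for the matrix $R^*$. By Lemma 2, $M^*=\Pi$, so the admissible $Z^*$ are the matrices with orthonormal columns and $Z^*Z^{*\top}=\Pi$. Fix one, and define $V^*=[W^*,\Omega^*]$ and $\mathbf b^*$ by (8). At $U=U^*$ both squares in (9) vanish, and the natural parameter is

$$
\Theta^*=\frac1\beta\big(\Pi R^*+[0,ER^{y*}]\big).
$$

We show that the bracket in (9) vanishes too. Take any $U$ with $A^*(U)<\infty$, put $\Delta=U-U^*$, and let $0<s\le1$. The residual of $U^*+s\Delta$ is $R^*-s\Delta$. The minimality of $U^*$, the convexity of $A^*$ and Lemma 3 give

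$$
\begin{aligned}
0&\le F(U^*+s\Delta)-F(U^*)\\
&\le s\Big(A^*(U)-A^*(U^*)-\langle\Theta^*,\Delta\rangle\Big)
+\frac{s^2}{2\beta}\Big(\frac{\|\Delta\|^2}{1-\rho}+\langle\Delta^y,E\Delta^y\rangle\Big).
\end{aligned}
$$

Dividing by $s$ and letting $s\to0$, we obtain

$$
\langle\Theta^*,U\rangle-A^*(U)\le\langle\Theta^*,U^*\rangle-A^*(U^*). \tag{12}
$$

By (4), the supremum of the left side over $U$ is $A(\Theta^*)$, so the bracket is zero. Hence

$$
L(Z^*,V^*,\mathbf b^*)=G(U^*,M^*)=F(U^*).
$$

By (11), this point maximizes (5) and the two optimal values agree.

Conversely, any maximizer $(Z,V,\mathbf b)$ of (5) makes both inequalities in (11) equalities at $U=U^*$. The second forces $ZZ^\top=\Pi$ by Lemma 2. The first forces the squares in (9) to vanish, which is (8). ∎

The same proof covers the boundary case $d=t$ with no gap assumption. There $\mathcal M=\{I\}$ and $h=\|\cdot\|^2$, so (10) is immediate with $\Pi=I$ and any $0<\rho<1$.

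### 3.2 Sample-based Approximation

The training algorithm of [7] uses the empirical function $A_x(\theta)=\log\big(\frac1t\sum_j\exp(\theta X_{j:}^\top)\big)$. This is (1) for a discrete measure, so Theorem 1 applies to it.

In this case even the biconjugation theorem is unnecessary. The function $A$ is finite, convex and differentiable, so it lies above its tangent planes. This says precisely that the supremum in (4) equals $A(\Theta)$ and is attained at $U=\nabla A(\Theta)$. Thus (12) is needed only at the fitted mean $U=\nabla A(\Theta^*)$. The same holds for unit variance Gaussian, Bernoulli and Poisson features.

## 4 Conclusions

We have proved Guo's theorem for general exponential families by comparing the two objectives directly. Their difference is a sum of three nonnegative terms, which gives the upper bound. The recovery formulas make two of the terms vanish. Under the spectral gap, the quadratic bound (10) and the minimality of $U^*$ make the third vanish as well.
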